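# Limits of the eigenspace and matrix splitting relaxations for random quadratic assignment problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The eigenspace and matrix splitting bounds for the quadratic assignment problem (QAP) replace a semidefinite constraint of order $n^2$ by constraints of order $n$. We ask how much can be gained by imposing all constraints of this type at once. We keep the linear constraints of the QAP-R₃ relaxation, and test its semidefinite constraint on all vectorized matrices of rank at most $s$. The case $s=1$ already dominates the eigenspace and SDRMS-sum bounds. For independent symmetric data matrices with i.i.d. off-diagonal entries of finite variance, and every fixed $s$, we prove that the resulting bound equals the Gilmore–Lawler bound up to $o(n^2)$, in probability. For entries uniform on $[0,1]$, its gap tends to $1/3$. The restriction on $s$ cannot be weakened by much: if the entry distributions have no atoms, then rank $(\log n)^\delta$, for any $\delta>0$, improves on the Gilmore–Lawler bound by $\Omega(n^2)$.

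**Keywords:** quadratic assignment problem, semidefinite programming bounds, random matrices.

**AMS subject classification:** 90C22, 90C27, 60B20

## Introduction

Given symmetric $n\times n$ matrices $A$ and $B$, the quadratic assignment problem asks for
$$\mathrm{opt}=\min_{X\in\Pi_n}\operatorname{tr}(AXBX^\top),$$
where $\Pi_n$ is the set of permutation matrices.

The semidefinite relaxation QAP-R₃ of Zhao, Karisch, Rendl and Wolkowicz [20] is strong, but its matrix variable has order $n^2$. Peng et al. [14, 15] obtained variables of order $n$ by splitting $B$ into a few pieces. De Klerk, Sotirov and Truetsch [8] split $B$ along its eigenvectors, and showed that QAP-R₃ dominates the resulting *eigenspace relaxation*.

On Taillard's uniformly generated instances, the advantage of the eigenspace bound over the Gilmore–Lawler bound (GLB) is smaller for large $n$. The gaps reported in [8] are 7.62% against 12.70% for $n=12$, and 17.76% against 19.44% for $n=35$. One might hope to restore the advantage by using more splittings, by adapting them to both data matrices, or by treating several eigenvectors in one block. We study a relaxation, with a rank parameter $s$, that includes all these improvements together with the level-1 reformulation-linearization (RLT1) constraints [1]. Our results are as follows.

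- For $s=1$ the relaxation dominates the eigenspace and SDRMS-sum bounds (Theorem 1.1).
- For every fixed $s$, on i.i.d. instances of finite variance, it agrees with GLB to leading order (Theorem 2.1). This is our main result.
- For $s\ge(\log n)^\delta$ it beats GLB to leading order, provided that the distributions also have no atoms (Theorem 2.2).

The optimal value of random instances was studied by Burkard and Fincke [6]. Dyer, Frieze and McDiarmid [9] showed that certain linear programming bounds are weak when all cost coefficients are independent, and Li et al. [13] gave evidence that GLB is hard to improve. None of these results covers semidefinite constraints.

The difficulty in Theorem 2.1 is to satisfy entrywise and spectral positivity together, with no loss in the leading constant. We imitate the moments of a correlated instance, as in pseudo-calibration [3], using graph matrices [2]. Our truncation of these moments follows an idea of De Cannière and Haagerup [7], who approximated the identity of a free group algebra by $s$-positive maps of finite rank; see also [17, Remark 1.13]. The additional work lies in preserving entrywise nonnegativity and in obtaining exact feasibility for finite $n$.

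## 1 Relaxations between RLT1 and QAP-R₃

We write $e$ and $J$ for the all-ones vector and matrix, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

### 1.1 The rank-$s$ relaxation

Let $x=\operatorname{vec}(X)$. The entry $\Upsilon_{ia,jb}$ of a symmetric matrix $\Upsilon$ stands for $X_{ia}X_{jb}$. The RLT1 constraints are
$$
\begin{gathered}
Xe=X^\top e=e,\qquad \Upsilon\ge0,\qquad
\Upsilon_{ia,ia}=\sum_j\Upsilon_{ia,jb}=\sum_b\Upsilon_{ia,jb}=X_{ia},\\
\Upsilon_{ia,jb}=0\ \text{ if exactly one of } i=j,\ a=b\text{ holds}.
\end{gathered}\tag{1}
$$
Let $\mathrm{lb}_s(A,B)$ be the minimum of $\operatorname{tr}([B\otimes A]\Upsilon)$ subject to (1) and
$$\operatorname{vec}(V)^\top(\Upsilon-xx^\top)\operatorname{vec}(V)\ge0\qquad\text{whenever }\operatorname{rank}V\le s.\tag{2}$$
Equivalently, $(Q\otimes I)^\top(\Upsilon-xx^\top)(Q\otimes I)\succeq0$ for every $Q\in\mathbb R^{n\times s}$. This is an infinite family of linear matrix inequalities of order $sn+1$. The bound $\mathrm{lb}_0$ is RLT1, which dominates GLB [1], and $\mathrm{lb}_n$ is QAP-R₃ [18].

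By (1), the entries of $\Upsilon$ form a doubly stochastic matrix with rows $(i,j)$ and columns $(a,b)$. Hence
$$|\operatorname{tr}([B\otimes A]\Upsilon)|\le\|A\|_F\|B\|_F.\tag{3}$$

### 1.2 Relation to the bounds of order $n$

The substitution used in [8, Section 2] needs only the case $s=1$ of (2).

**Theorem 1.1.** *The bound $\mathrm{lb}_1$ dominates the SDRMS-sum bound and the eigenspace bound, for every orthonormal eigenbasis and both orderings of $A$ and $B$.*

*Proof.* Given a feasible solution, put $\Phi(M)_{ij}=\sum_{a,b}M_{ab}\Upsilon_{ia,jb}$. Taking $V=zq^\top$ in (2) gives $\Phi(qq^\top)\succeq Xqq^\top X^\top$. Thus $\Phi(M)\succeq XMX^\top$ for every $M\succeq0$. By (1),
$$
\begin{aligned}
\operatorname{diag}\Phi(M)&=X\operatorname{diag}M,&\Phi(M)e&=XMe,\\
\Phi(\operatorname{Diag}d)&=\operatorname{Diag}(Xd),&\Phi(ue^\top)&=Xue^\top.
\end{aligned}
$$
If $X_{ia}>0$, the matrix $(\Upsilon_{ia,jb}/X_{ia})_{j,b}$ is doubly stochastic and its $(i,a)$ entry is one. Row $i$ of $\Phi(M)$ is the average, with weights $X_{ia}$, of these matrices applied to row $a$ of $M$. This gives the row norm constraints and the row minimum and maximum constraints of [8], for every $M$.

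In the notation of [8], we may therefore take $Q^{(k)}=\Phi(q^{(k)}q^{(k)\top})$, $Y=\Phi(B)$, $Y_2=\Phi(B_2)$ and $Y_s=\Phi(B_s)$. The objective value is unchanged. Finally, $\mathrm{lb}_1$ is symmetric in $A$ and $B$. □

The proof applies to any number of splittings simultaneously, however they depend on $A$ and $B$.

## 2 The bounds on random instances

From now on, $A$ and $B$ have zero diagonals. Their entries above the diagonal are all independent, with fixed laws $\mu$ and $\nu$ respectively, both of finite variance. In terms of quantile functions, set
$$\tau=\int_0^1F_\mu^{-1}(t)\,F_\nu^{-1}(1-t)\,dt.$$
The limit of GLB is elementary:
$$\mathrm{GLB}/n^2\to\tau\quad\text{in probability}.\tag{4}$$
Indeed, sort the off-diagonal entries of each row, increasingly for $A$ and decreasingly for $B$, to obtain step functions $f_i,g_a$ on $(0,1)$. Then $\mathrm{GLB}=(n-1)\min_\pi\sum_i\int f_ig_{\pi(i)}$. Empirical quantile functions converge in mean square, so (4) follows from the Cauchy–Schwarz inequality.

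**Theorem 2.1.** *For every fixed $s$, one has $\mathrm{lb}_s(A,B)/n^2\to\tau$ in probability.*

**Theorem 2.2.** *Suppose that $\mu$ and $\nu$ have no atoms, and let $\delta>0$. There is a $c>0$ such that, for $s\ge(\log n)^\delta$, one has $\mathrm{lb}_s(A,B)\ge(\tau+c)n^2$ with probability tending to one.*

**Corollary 2.3.** *If $\mu$ and $\nu$ are uniform on $[0,1]$, then the gap $1-\mathrm{lb}/\mathrm{opt}$ tends to $1/3$ in probability for the eigenspace bound, the SDRMS-sum bound, and $\mathrm{lb}_s$ with $s$ fixed.*

*Proof.* Here $\tau=1/6$. Hoeffding's inequality, conditionally on $B$, and a union bound over $\Pi_n$ give $\mathrm{opt}/n^2\to1/4$. By Theorems 1.1 and 2.1, it remains to bound the first two relaxations from below. Both minimize $\operatorname{tr}(AY)$, and both imply $e^\top Ye=e^\top Be$ and $\|Y\|_F\le\|B\|_F$. Subtracting the means and applying Cauchy–Schwarz gives $\operatorname{tr}(AY)\ge(1/4-1/12-o(1))n^2$. □

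## 3 Background on network matrices

We need random matrices whose entrywise products and matrix products can both be computed. Product rules of this kind are familiar from graph matrices and free probability [2, 11, 19]. We prove the versions that we use.

### 3.1 Two product rules

A *network* is a multigraph with two ordered terminals, built from single edges by series composition $\alpha\beta$ and parallel composition $\alpha\parallel\beta$. Isomorphic networks are identified. We write $|\alpha|$ for the number of edges, $v(\alpha)$ for the number of internal vertices, and $\alpha^\top$ for $\alpha$ with its terminals exchanged. Every vertex lies on a path between the terminals.

Each network is uniquely a series composition of $\ell(\alpha)$ *primes*, which are networks without a cut vertex. It is also, uniquely up to order, a parallel composition of *strands*. A strand is a single edge or a series composition, and its internal vertices induce a connected graph.

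Let $\operatorname{aut}(\alpha)$ count the automorphisms, acting on vertices and edges, that fix both terminals. It is multiplicative under series composition. If each strand $\beta$ occurs $k_\beta$ times in $\alpha$, then $\operatorname{aut}(\alpha)=\prod_\beta k_\beta!\operatorname{aut}(\beta)^{k_\beta}$.

Let $G$ be symmetric with zero diagonal and independent standard Gaussian entries above it. A Wick monomial, written between colons, replaces each power of an entry by the monic Hermite polynomial of that degree. Define $M_\alpha(i,i)=0$ and
$$M_\alpha(i,j)=\big(\operatorname{aut}(\alpha)\,n^{v(\alpha)}\big)^{-1/2}\sum_\iota\ :\!\prod_{\text{edges }pq}G_{\iota(p)\iota(q)}\!:\qquad(i\ne j).$$
Here $\iota$ runs over the injections of the vertices into $\{1,\dots,n\}$ that send the terminals to $i$ and $j$. Put $S_\alpha=M_\alpha/\sqrt n$. We also admit the empty series composition $\emptyset$, with $|\emptyset|=\ell(\emptyset)=0$ and $S_\emptyset=I$.

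**Lemma 3.1.** *Fix nonempty networks $\alpha,\beta$, and let $i\neq j$. The error bounds below hold in every $L^p$, $p<\infty$.*

(i) *If $M^\rho_\beta$ is built from a copy of $G$ with entrywise correlation $\rho\in(0,1]$, then $\mathbb E\,M_\alpha(i,j)M^\rho_\beta(i,j)\to\rho^{|\alpha|}\delta_{\alpha\beta}$.*

(ii) *If $\beta$ is a strand that occurs $k\ge0$ times in $\alpha$, then*
$$M_\beta(i,j)M_\alpha(i,j)=\sqrt{k+1}\,M_{\alpha\parallel\beta}(i,j)+\sqrt k\,M_{\alpha-\beta}(i,j)+O(n^{-1/2}).$$
*Here $\alpha-\beta$ is $\alpha$ with one copy of $\beta$ removed, and $M_{\beta-\beta}(i,j)$ means $1$.*

(iii) *With empty factors allowed in the sum,*
$$S_\alpha S_\beta=\sum_{\alpha=\alpha'\gamma,\ \beta=\gamma^\top\beta'}S_{\alpha'\beta'}+R,\qquad\|R\|_F=O(1).$$

*Proof.* All entries are Gaussian polynomials of bounded degree, so $L^2$ estimates suffice by hypercontractivity. The product of two Wick monomials is a sum over the partial matchings of equal entries between the two factors. Each matching contributes the Wick monomial of the unmatched entries. Only perfect matchings survive expectation, which gives (i).

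For the other parts, group the terms by their *pattern*: which vertices have equal images, and which edges are matched. A free index that meets no unmatched edge contributes a factor $n(1+O(1/n))$. Every other free index contributes $O(\sqrt n)$ to the $L^2$ norm, because distinct Wick monomials are orthogonal and each arises boundedly often.

(ii) Suppose that $t$ internal vertices are shared, and that $u$ of them meet no unmatched edge. The pattern contributes $O(n^{(u-t)/2})$, so only $u=t$ matters. The pattern with no shared internal vertex and no matched edge gives $\alpha\parallel\beta$. Otherwise, since the interior of $\beta$ is connected, all of $\beta$ is matched isomorphically to a strand of $\alpha$. There are $k\operatorname{aut}(\beta)$ such patterns. The formula for $\operatorname{aut}$ gives the stated coefficients.

(iii) Consider $n^{-1}\sum_kM_\alpha(i,k)M_\beta(k,j)$, now allowing $i=j$. Suppose that the two images share $t+1$ points. Let $U$ be the set of shared points, other than $i$ and $j$, that meet no unmatched edge, and let $u=|U|$. The pattern contributes $O(n^{(u-t-1)/2})$ if $i\ne j$, and $O(n^{(u-t)/2})$ if $i=j$. Patterns with $u<t$ therefore contribute $O(1)$ in Frobenius norm.

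Every neighbour of a point of $U$ is shared. Since $\alpha$ is connected and $i\notin U$, we cannot have $u=t+1$. If $u=t$, let $p$ be the only shared point outside $U$. Then $U$ is a union of components of $\alpha$ with $p$ deleted, and each such component contains a terminal. The same holds for $\beta$. So either $U$ is empty and $p=k$, or $U$ is the component of $k$ in both graphs.

Thus $\alpha=\alpha'\gamma$ and $\beta=\gamma^\top\beta'$, and the two copies of $\gamma$ are matched in one of $\operatorname{aut}(\gamma)$ ways. These patterns sum to $(1+O(1/n))S_{\alpha'\beta'}$. □

### 3.2 Entries and spectra

Fix $d$ strands, the first being the single edge, and let $z_{ij}\in\mathbb R^d$ list their entries $M_\beta(i,j)$. Let $\mathcal G$ be the set of nonempty parallel compositions of these strands. For $\alpha\in\mathcal G$, let $h_\alpha$ be the normalized Hermite polynomial on $\mathbb R^d$ whose multi-degree is the list of strand multiplicities.

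Lemma 3.1(ii) is the Hermite recursion, so $M_\alpha(i,j)=h_\alpha(z_{ij})+O(n^{-1/2})$. Since $\mathbb EM_\alpha=0$, the moments of $z_{ij}$ converge to those of a standard Gaussian vector.

Let $\varphi=\sum_{\alpha\in\mathcal G}\hat\varphi_\alpha h_\alpha$ be bounded and continuous with Gaussian mean zero. Let $F[\varphi]$ have zero diagonal and off-diagonal entries $\varphi(z_{ij})$. For every finite $\mathcal A\subset\mathcal G$, it follows that
$$n^{-2}\,\mathbb E\Big\|F[\varphi]-\sum_{\alpha\in\mathcal A}\hat\varphi_\alpha M_\alpha\Big\|_F^2\to\sum_{\alpha\notin\mathcal A}\hat\varphi_\alpha^2.\tag{5}$$

Next put $\|S\|_p=(\mathbb E\,n^{-1}\operatorname{tr}|S|^p)^{1/p}$. We have $\|S_\alpha\|_2=O(1)$ and $\|S_\alpha\|_{2p}^2=\|S_\alpha^\top S_\alpha\|_p$. By Lemma 3.1(iii) and induction over powers of two,
$$\|S_\alpha\|_p=O(1)\qquad\text{for every fixed }\alpha\text{ and }p.\tag{6}$$

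Let $\mathcal F$ be the real Hilbert space with an orthonormal basis $(\omega_\alpha)$ indexed by all networks, including $\emptyset$. Define
$$\Lambda_\alpha\omega_\beta=\omega_{\alpha\beta},\qquad\sigma_\alpha=\sum_{\alpha=\alpha'\gamma}\Lambda_{\alpha'}\Lambda_{\gamma^\top}^*.$$
Then $\sigma_\alpha^*=\sigma_{\alpha^\top}$, and $\sigma_\alpha$ acts on the $\omega_\beta$ by the rule in Lemma 3.1(iii). By (6) and Hölder's inequality, every noncommutative polynomial $q$ satisfies
$$\mathbb E\,n^{-1}\operatorname{tr}q(S)\to\langle\omega_\emptyset,q(\sigma)\omega_\emptyset\rangle.\tag{7}$$

Part (i) of the next lemma is a form of the Haagerup–Bożejko inequality [10, 4].

**Lemma 3.2.** *Let $P,Q:\mathbb R^s\to\mathcal F$ be linear with $\|P\|_F=\|Q\|_F=1$, and let $0<\rho<1$. Then*

(i) $\sum_{\ell(\alpha)=\ell}\|P^*\sigma_\alpha P\|_F^2\le(\ell+1)^2$;

(ii) $\sum_\alpha\rho^{|\alpha|}\langle P^*\sigma_\alpha P,Q^*\sigma_\alpha Q\rangle\ge0$.

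*Proof.* The operators $\Lambda_\alpha$ with a given value of $\ell(\alpha)$ are isometries with orthogonal ranges. Hence, for each of the $\ell+1$ splitting positions, $\|\sum c_{\alpha'\gamma}\Lambda_{\alpha'}\Lambda^*_{\gamma^\top}\|\le\|c\|_2$. This gives
$$\Big\|\sum_{\ell(\alpha)=\ell}c_\alpha\sigma_\alpha\Big\|\le(\ell+1)\|c\|_2.\tag{8}$$
Part (i) follows by duality, applied to each pair of columns of $P$.

By (i), the terms of (ii) with $|\alpha|>K$ have total absolute value at most
$$\sum_{\ell\ge1}(\ell+1)^2\rho^{\max(\ell,K)},\tag{9}$$
which tends to zero as $K\to\infty$. We may therefore assume that the columns $p_k,q_k$ of $P,Q$ have finite support.

Write $S[p]=\sum_\alpha\langle p,\omega_\alpha\rangle S_\alpha$. By Lemma 3.1 and (6), $S[p]S[p']^\top$ is a fixed finite combination of the $S_\alpha$, up to $o(1)$ in $\|\cdot\|_2$. By (7), the coefficient of $S_\alpha$ is
$$\lim\mathbb E\,n^{-1}\operatorname{tr}\big(S[p']^\top S_\alpha^\top S[p]\big)=\langle p,\sigma_\alpha p'\rangle.$$
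Lemma 3.1(i) now shows that the sum in (ii) is the limit of
$$\mathbb E\,n^{-1}\Big\|\sum_kS[p_k]^\top S^\rho[q_k]\Big\|_F^2\ge0.\qquad\square$$

### 3.3 Lipschitz approximation

Lipschitz constants refer to Frobenius norms. A matrix function of $G$ is *equivariant* if it commutes with simultaneous permutations of rows and columns.

**Lemma 3.3.** *For every $\alpha$ and $k$ there is a constant $C$ with the following property. For each $L\ge1$ there are equivariant $L$-Lipschitz functions $M_\alpha^L$ of $G$ such that*
$$\limsup_{n\to\infty}n^{-1}\big(\mathbb E\|M_\alpha-M_\alpha^L\|_F^2\big)^{1/2}\le CL^{-k}.$$

*Proof.* The property holds for $G$, $J-I$ and $\sqrt nI$. It is preserved by linear combinations and by errors of root mean square norm $o(n)$. By Lemma 3.1 and induction on the number of edges, it suffices to pass from $M_\alpha,M_\beta$ to their entrywise product and to $M_\alpha M_\beta/\sqrt n$.

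In the first case, truncate the entries of both factors at $\pm L$. In the second, truncate their singular values at $L\sqrt n$. Both operations are equivariant and, being projections onto convex sets, 1-Lipschitz.

Measure errors as in the statement. The moment bounds for entries, or (6), show that truncation changes the product by $O(L^{-k})$. Replacing the factors by their approximations before truncation changes it by a further $O(L^{1-k})$. The result is $2L^2$-Lipschitz. Since $k$ is arbitrary, the claim follows. □

## 4 A feasible solution for fixed rank

As $\mathrm{lb}_s$ is nondecreasing in $s$, we assume $s\ge2$. Fix bounded continuous functions $f,g:\mathbb R\to\mathbb R$ and $\rho\in(0,1)$. Let $\tau_\rho=\mathbb Ef(y)g(y')$, where $y,y'$ are standard Gaussians with correlation $\rho$.

### 4.1 A kernel that is positive in both senses

For $\varphi$ as in (5), put $\sigma[\varphi]=\sum_{\alpha\in\mathcal G}\hat\varphi_\alpha\sigma_\alpha$. A parallel composition of two or more strands is prime, so $\ell$ is bounded on $\mathcal G$. The series therefore converges in operator norm by (8).

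For a list $\varphi=(\varphi_1,\dots,\varphi_m)$, define the compact set
$$\mathcal K(\varphi)=\overline{\operatorname{conv}}\Big\{\big(P^*P,\,P^*\sigma[\varphi_1]P,\dots,P^*\sigma[\varphi_m]P\big):\|P\|_F=1\Big\}\subset(\mathbb R^{s\times s})^{m+1}.$$

**Lemma 4.1.** *Let $\varepsilon>0$. There are $d$ strands and bounded Lipschitz functions $\varphi_u,\psi_u$ $(1\le u\le m)$ on $\mathbb R^d$, with Gaussian mean zero, such that $w(z,z')=\sum_u\varphi_u(z)\psi_u(z')$ has the following properties.*

(i) *$w\ge-1$ everywhere.*

(ii) *$\langle c,c'\rangle\ge-\varepsilon/(4s)$ for all $c\in\mathcal K(\varphi)$ and $c'\in\mathcal K(\psi)$.*

(iii) *$|\mathbb E\,f(z_1)g(z_1')(1+w(z,z'))-\tau_\rho|\le\varepsilon$ for independent standard Gaussian vectors $z,z'$.*

*Proof.* Choose $K\geq1$ so that (9) is below $\varepsilon/(8s)$, and take all strands with at most $K$ edges. By Mehler's formula,
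$$\kappa(z,z')=1+\sum_{\alpha\in\mathcal G}\rho^{|\alpha|}h_\alpha(z)h_\alpha(z')$$
is nonnegative and square integrable. It is the density, relative to independence, of the Gaussian coupling with correlation $\rho^{|\beta|}$ in coordinate $\beta$. In particular, $\mathbb Ef(z_1)g(z_1')\kappa=\tau_\rho$.

For a kernel $w=\sum_{\alpha,\beta\in\mathcal G}w_{\alpha\beta}h_\alpha\otimes h_\beta$, the inner product in (ii), evaluated at the generators given by $P$ and $Q$, is
$$\langle P^*P,Q^*Q\rangle+\sum_{\alpha,\beta\in\mathcal G}w_{\alpha\beta}\langle P^*\sigma_\alpha P,Q^*\sigma_\beta Q\rangle.$$
For $w=\kappa-1$, this expression is at least $-\varepsilon/(8s)$ by Lemma 3.2(ii), since every omitted network has more than $K$ edges. By Lemma 3.2(i), it is a Lipschitz function of $w\in L^2$, with constant $\sum_{\ell\le K}(\ell+1)^2$. It thus suffices to approximate $\kappa-1$ in $L^2$ by kernels of the required form that satisfy (i).

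For a finite nonnegative partition of unity $(\chi_u)$, set
$$\kappa_{uv}=\frac{\mathbb E[\kappa(z,z')\chi_u(z)\chi_v(z')]}{\mathbb E\chi_u\,\mathbb E\chi_v}\ge0,\qquad 1+w=\sum_{u,v}\kappa_{uv}\,\chi_u\otimes\chi_v.$$
For indicators of increasingly fine finite partitions into boxes, $1+w$ is a conditional expectation of $\kappa$ and converges to it in $L^2$. Mollifying the indicators makes them Lipschitz and changes $w$ arbitrarily little.

Finally, $\kappa_{uv}=\kappa_{vu}$ and $\sum_v\kappa_{uv}\mathbb E\chi_v=1$. We may therefore take $\varphi_u=\chi_u-\mathbb E\chi_u$ and $\psi_u=\sum_v\kappa_{uv}\varphi_v$. □

### 4.2 Passing to finite dimension

Convergence of moments still allows a few outlying eigenvalues. We must remove them while changing every entry only slightly. We use two known facts.

The Maurey–Pisier inequality [16] states that a Lipschitz function $h$ of a standard Gaussian vector satisfies
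$$\|h-\mathbb Eh\|_{L^p}\le C\sqrt p\,\big\||\nabla h|\big\|_{L^p}\qquad(p\ge2),\tag{10}$$
where $C$ is an absolute constant.

For an $n\times n$ matrix $H$, let $\|H\|_{\infty\to1}=\max y^\top Hy'$ over sign vectors $y,y'$. By Grothendieck's theorem, in the form of [12, Theorem 2.1], for every $\zeta\in(0,1)$ one can delete at most $\zeta n$ rows and $\zeta n$ columns so that the remaining matrix $H'$ satisfies
$$\|H'\|\le2\|H\|_{\infty\to1}/(\zeta n).\tag{11}$$

**Lemma 4.2.** *Fix bounded Lipschitz functions $\varphi_1,\dots,\varphi_m$ on $\mathbb R^d$ with Gaussian mean zero. Let $\delta>0$ be small and $n$ sufficiently large. With probability at least $1-2\delta$, there are a set of $N=\lfloor(1-\delta)n\rfloor$ indices and matrices $C_1,\dots,C_m$ on this set, with zero diagonals and zero row and column sums, such that:*

(i) *for each $i\ne j$ there is a $y_{ij}\in\mathbb R^d$ with $C_u(i,j)=\varphi_u(y_{ij})+O(\delta)$ for all $u$;*

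(ii) *for every $Z\in\mathbb R^{N\times s}$ with $\|Z\|_F=1$, the point*
$$c(Z)=\big(Z^\top Z,\ Z^\top C_1Z/\sqrt n,\dots,Z^\top C_mZ/\sqrt n\big)$$
*lies within distance $O(\delta)$ of $\mathcal K(\varphi)$;*

(iii) $n^{-2}\sum_{i,j}f(G_{ij})C_u(i,j)=\mathbb Ef(z_1)\varphi_u(z)+O(\delta)$.

*The implied constants do not depend on $n$ or $\delta$.*

*Proof.* Choose a polytope $\mathcal K'$ that contains $\mathcal K(\varphi)$ in its interior and lies within distance $\delta$ of it. Call a list of matrices *admissible* if all its points $c(Z)$ lie in $\mathcal K'$. The admissible lists form a closed convex set that is invariant under simultaneous permutations. Their members have norm $O(\sqrt n)$, because $s\ge2$.

Write a facet inequality of $\mathcal K'$ as $\langle\theta,c\rangle\le b$, with $\theta=(\theta_0,\dots,\theta_m)$. Taking $P=\omega_\emptyset v^\top$ shows that $v^\top\theta_0v\le b$ for all unit vectors $v$. Hence, if $\Gamma$ is an orthogonal projection and the inequality holds for $(C_u)$ whenever $Z=\Gamma Z$, it holds for $(\Gamma C_u\Gamma)$ and all $Z$. In particular, admissibility is preserved by such compressions. It is also preserved by passing to principal submatrices.

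*Step 1: the list $F=(F[\varphi_u])_u$ has root mean square distance $o(n)$ from the admissible set.*

Truncate the Hermite expansions of the $\varphi_u$, and let $\tilde F_u$ be the corresponding combinations of the $M_\alpha$. If enough terms are kept, then by (8) the set $\mathcal K$ of the truncated list still lies in the interior of $\mathcal K'$.

For each facet, $\langle\theta,c(Z)\rangle$ is the quadratic form of the symmetric part of
$$\theta_0\otimes I+\sum_u\theta_u\otimes\tilde F_u/\sqrt n.$$
By (7), its expected spectral distribution converges to a measure supported in a compact subset of $(-\infty,b)$. So the expected number of eigenvalues above $b$ is $o(n)$.

View the corresponding eigenvectors, for all facets, as $n\times s$ matrices. Let $\Gamma$ project onto the orthogonal complement of their columns. Then $(\Gamma\tilde F_u\Gamma)_u$ is admissible, and $\Gamma$ has expected corank $o(n)$. Hölder's inequality and (6) give $\mathbb E\|\tilde F_u-\Gamma\tilde F_u\Gamma\|_F^2=o(n^2)$. The claim follows from (5), since the truncation error is arbitrarily small.

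*Step 2: a correction with small entries.*

Put $L=\delta^{-4}$. Define $y_{ij}$ and $F^L$ in the same way as $z_{ij}$ and $F$, using the approximations of Lemma 3.3 with $k=2$. Let $F^0$ be the admissible list nearest to $F^L$, and put $E=F^L-F^0$. Then $E$ is equivariant and $O(L)$-Lipschitz, and
$$(\mathbb E\|E\|_F^2)^{1/2}=O(n/L^2).$$
By (10) with $p=n$, the $L^n$ norm of $\|E\|_F$ is also $O(n/L^2)$ for large $n$.

Write $E_u=T_u+H_u$, where $T_u$ is $E_u$ with its entries truncated at $\pm\delta$. The function $H_u$ is $O(L)$-Lipschitz. Its derivative vanishes in every position where $|E_u(i,j)|<\delta$, and there are at most $\|E\|_F^2/\delta^2$ other positions. Thus, for sign vectors $y,y'$,
$$|\nabla(y^\top H_uy')|\le O(L)\,\|E\|_F/\delta\qquad\text{almost everywhere}.$$
Apply (10) with $p=n$. As there are $4^n$ pairs of sign vectors, taking the maximum costs a factor of at most $4$. We obtain
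$$\mathbb E\|H_u-\mathbb EH_u\|_{\infty\to1}=O\big(n^{3/2}/(L\delta)\big)=O(\delta^3n^{3/2}).$$
Now use Markov's inequality and (11) with $\zeta=\delta/(4m)$. With probability at least $1-\delta$, deleting at most $\delta n/2$ indices leaves every $H_u-\mathbb EH_u$ with norm $O(\delta\sqrt n)$.

By equivariance, $\mathbb EH_u=b_u(J-I)+b_u'I$. The bound on $E$ gives $b_u=O(L^{-2})$ and $b_u'=O(\sqrt n\,L^{-2})$. On the remaining indices, define
$$C_u=F^L_u-T_u-b_u(J-I)=F^0_u+(H_u-\mathbb EH_u)+b_u'I.$$
The first expression gives (i) and shows that all entries are bounded. The second gives (ii) and $\|C_u\|=O(\sqrt n)$.

*Step 3: row sums and diagonals.*

The vectors $C_ue$ and $C_u^\top e$ have norm $O(n)$. Hence only $O(n^{2/5})$ row or column sums exceed $n^{4/5}$ in absolute value. This remains true after restricting to any $N+\lceil\sqrt n\rceil$ indices. Make such a restriction, and then delete $\lceil\sqrt n\rceil$ indices, including all the exceptional ones. Every row and column sum is now $o(n)$.

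Let $\Gamma=I-J/N$. Replace $C_u$ by $\Gamma(C_u-\operatorname{Diag}d_u)\Gamma$, choosing $d_u$ so that the diagonal vanishes. Since
$$\operatorname{diag}(\Gamma\operatorname{Diag}(d)\Gamma)=(1-2/N)d+(e^\top d)e/N^2,$$
such a $d_u$ exists and has bounded entries. The off-diagonal entries change by $o(1)$, and the new matrix differs from $\Gamma C_u\Gamma$ by $O(1)$ in norm. So (i) and (ii) persist.

For (iii), apply (5) to $f(z_1)\varphi_u(z)$ minus its mean. By (6) with $p=4$, we have $|e^\top M_\alpha e|/n^2\le\|M_\alpha\|/n\to0$ in probability. Thus (iii) holds for $F[\varphi_u]$, with an error tending to zero in probability. By Markov's inequality, $\|F-F^L\|_F=O(\delta n)$ with probability at least $1-\delta/2$. The deletions and the entrywise corrections cost a further $O(\delta)$. □

### 4.3 Proof of Theorem 2.1

By (4), only the upper bound needs proof. Write $A_{ij}=f(G_{ij})$ and $B_{ab}=g(G'_{ab})$ off the diagonal, where $G,G'$ are independent, $f$ is nondecreasing and $g$ is nonincreasing. Then $\mathbb Ef(y)g(y)=\tau$, and $\tau_\rho\to\tau$ as $\rho\to1$.

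By (3), the law of large numbers and approximation in $L^2$, it suffices to bound $\mathrm{lb}_s/n^2$ asymptotically by $\tau_\rho$ when $f,g$ are bounded and continuous and $\rho<1$.

Fix $\varepsilon\in(0,1)$ and apply Lemma 4.1. Then take $\delta$ small, and apply Lemma 4.2 to $(G,f,\varphi)$ and to $(G',g,\psi)$. With probability at least $1-4\delta$, we obtain lists $(C_u)$ and $(D_u)$. Relabel both index sets as $\{1,\dots,N\}$.

On these indices, take $X=J/N$. For $i\ne j$ and $a\ne b$, put
$$\Upsilon_{ia,jb}=\frac1{N(N-1)}\Big(1+\frac{1-\varepsilon}2\sum_u\big[C_u(i,j)D_u(a,b)+C_u(j,i)D_u(b,a)\big]\Big).$$
The other entries are prescribed by (1). The zero row and column sums give the equations in (1). Parts (i) of the two lemmas give $\Upsilon\ge0$ when $\delta$ is small.

To check (2), let $\operatorname{rank}V\le s$ and $V'=\Gamma V\Gamma$, with $\Gamma=I-J/N$. If all $C_u$ were zero, $\Upsilon-xx^\top$ would equal $(\Gamma\otimes\Gamma)/(N-1)$. The left side of (2) is therefore
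$$\frac1{N-1}\Big(\|V'\|_F^2+\frac{1-\varepsilon}N\sum_u\langle V',C_uV'D_u^\top\rangle\Big).\tag{12}$$
We may assume $\|V'\|_F=1$. Factor $V'=\sqrt s\,ZZ'^\top$, with $Z^\top Z=I_s/s$ and $\|Z'\|_F=1$. Writing $c'$ for the points associated with $(D_u)$, parts (ii) of the two lemmas give
$$1+\frac1n\sum_u\langle V',C_uV'D_u^\top\rangle=s\,\langle c(Z),c'(Z')\rangle\ge-\frac\varepsilon4-O(\delta)\ge-\frac\varepsilon2.$$
For small $\delta$ we have $(1-\varepsilon)(1+\varepsilon/2)\,n/N\le1$, so (12) is nonnegative.

Assign the remaining $n-N$ facilities by a fixed bijection. That is, extend $X$ by an identity block and extend $\Upsilon-xx^\top$ by zeros. This preserves (1) and (2). The new entries of $\Upsilon$ have total mass $O(\delta n^2)$.

By Lemma 4.2(iii) and the law of large numbers, the objective value divided by $n^2$ is
$$\mathbb E\,f(z_1)g(z'_1)\big(1+(1-\varepsilon)w(z,z')\big)+O(\delta)+o(1).$$
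By Lemma 4.1(iii), this is at most $\tau_\rho+(1+2\|f\|_\infty\|g\|_\infty)\varepsilon+O(\delta)+o(1)$. Let $n\to\infty$, then $\delta\to0$, and finally $\varepsilon\to0$. □

## 5 Improvement at polylogarithmic rank

We now prove Theorem 2.2. A solution with value close to GLB must be correlated with a certain sum $W$ of Kronecker products. Constraint (2) passes this correlation on to a high power of $W$. The entries of that power turn out to be too small for this to be compatible with (1).

*Proof of Theorem 2.2.* Fix an integer $m$ with $\sqrt m\ge36^{1+9/\delta}$. Write $A_{ij}=f(\xi_{ij})$ and $B_{ab}=g(\eta_{ab})$, with independent uniform labels, $f(t)=F_\mu^{-1}(t)$ and $g(t)=F_\nu^{-1}(1-t)$.

Choose measurable functions $h_1,\dots,h_m$ on $[0,1]$ that are independent standard Gaussians. Let $G_k$ and $H_k$ have off-diagonal entries $h_k(\xi_{ij})/\sqrt n$ and $h_k(\eta_{ab})/\sqrt n$, and independent $N(0,2/n)$ diagonal entries. These are $2m$ independent matrices from the Gaussian orthogonal ensemble. By the standard norm estimates, all have norm at most $3$ with probability tending to one, and $\mathbb E\|G_k\|^p\le3^p$ for $p\le\log n$ and large $n$. Put
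$$W=\frac1m\sum_kH_k\otimes G_k,\qquad t_j=\frac1n\operatorname{tr}(\Upsilon W^j).$$

*Step 1: a small objective value forces $t_1\ge1/2$.*

The probability measures $\pi$ on $[0,1]^2$ with uniform marginals form a weakly compact set. For $h,h'\in L^2$, the integral $\int h\otimes h'\,d\pi$ is continuous on this set, by approximation with continuous functions.

Since $\mu,\nu$ have no atoms, $f$ and $g$ are strictly monotone. By Hoeffding's covariance identity, $\int f\otimes g\,d\pi$ attains its minimum $\tau$ only at the measure on the diagonal. So there is a $c>0$ such that
$$\int f\otimes g\,d\pi\le\tau+c\quad\Longrightarrow\quad\frac1m\sum_k\int h_k\otimes h_k\,d\pi\ge\frac34.$$

A feasible $\Upsilon$ defines a measure with mass $\Upsilon_{ia,jb}/(n(n-1))$ at $(\xi_{ij},\eta_{ab})$, for $i\ne j$ and $a\ne b$. Its marginals are the empirical laws of the labels. Draw the labels from infinite arrays. By the strong law of large numbers and the same approximation, almost surely every sequence of such measures with $n\to\infty$ has a subsequence that converges to some $\pi$ as above, together with these $m+1$ integrals.

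The diagonals of $G_k,H_k$ contribute $o(1)$ to $t_1$ by (3). Thus, with probability tending to one, every feasible solution of value at most $(\tau+c)n^2$ has $t_1\ge1/2$.

*Step 2: a lower bound for $t_\ell$.*

Let $\ell$ be the largest power of two with $36^\ell+1\le(\log n)^\delta$, and put $r=36^\ell$. Then $r+1\le s$ and $36^{3\ell}\ge(\log n)^\delta$.

Keeping the data fixed, sample $r$ independent products $T_1,\dots,T_r$, each of $j$ uniformly chosen factors $H_k\otimes G_k$. Every column of
$$Z=\frac1r\sum_{q=1}^rT_q-t_jI$$
is the vectorization of a matrix of rank at most $r+1$. Hence $\operatorname{tr}(\Upsilon ZZ^\top)\ge0$ by (2).

Moreover, $T_qT_q^\top=P\otimes Q$ with $0\preceq P,Q\preceq9^jI$. The matrix $81^jI-P\otimes Q$ is a sum of Kronecker products of positive semidefinite matrices. So (2) and $\operatorname{tr}\Upsilon=n$ give $\operatorname{tr}(\Upsilon T_qT_q^\top)\le81^jn$. Averaging over the sample, we obtain
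$$(1-1/r)\,t_{2j}\ge t_j^2-81^j/r.$$
If $2j\le\ell$, then $81^j/r\le16^{-j}$. Starting from $t_1\ge1/2$, induction over powers of two gives
$$t_\ell\ge2\cdot4^{-\ell}.\tag{13}$$

*Step 3: an upper bound for $t_\ell$.*

Let $R$ be a linear map into a Euclidean space, and let $y$ be a uniform unit vector in dimension $n$ or $n-1$. Then $|Ry|\le C\sqrt{\log n/n}\,\|R\|_F$ with probability at least $1-n^{-5}$. This follows by bounding all coordinates of $y$ in a basis of singular vectors.

The law of $W$ is invariant under independent orthogonal changes of basis in its two factors. View $W^\ell$ as a four-linear form evaluated at the vectors of two random orthonormal bases. Apply the preceding bound successively to four arguments when $i\ne j$ and $a\ne b$, and to two arguments for a diagonal entry. With probability tending to one, all these entries satisfy
$$|(W^\ell)_{ia,jb}|\le C^4\frac{\log^2n}{n^2}\|W^\ell\|_F,\qquad|(W^\ell)_{ia,ia}|\le C^2\frac{\log n}{n}\|W^\ell\|_F.$$
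The nonnegative matrix $\Upsilon$ has total mass $n(n-1)$ and $n$ on these two kinds of position, and vanishes elsewhere. Therefore
$$t_\ell\le O(\log^2n)\,\|W^\ell\|_F/n.$$

For a word $\mathbf k$ of length $2\ell$, let $b_{\mathbf k}=\mathbb E\,n^{-1}\operatorname{tr}(G_{k_1}\cdots G_{k_{2\ell}})$. Wick's formula and Hölder's inequality give $0\le b_{\mathbf k}\le9^\ell$. Since $\sum_kG_k$ has the law of $\sqrt m\,G_1$, we also have $\sum_{\mathbf k}b_{\mathbf k}\le(9m)^\ell$. Hence
$$\mathbb E\|W^\ell\|_F^2/n^2=m^{-2\ell}\sum_{\mathbf k}b_{\mathbf k}^2\le(81/m)^\ell.$$
By Markov's inequality, with probability tending to one every feasible $\Upsilon$ satisfies
$$t_\ell\le(\log n)^3\,(9/\sqrt m)^\ell\le(\log n)^3\,4^{-\ell}\,36^{-9\ell/\delta}\le4^{-\ell}.$$
This contradicts (13). Thus no feasible solution has value at most $(\tau+c)n^2$. □

## 6 Concluding remarks

For i.i.d. data with atomless laws of finite variance, we have shown that, in probability,
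$$\mathrm{lb}_s-\mathrm{GLB}=\begin{cases}o(n^2)&\text{if }s\text{ is fixed},\\ \Omega(n^2)&\text{if }s\ge(\log n)^\delta.\end{cases}$$
On these instances, no choice of splittings and no grouping of eigenvectors into blocks of bounded size improves the leading term of GLB. Inequalities of the same type and of order about $n(\log n)^\delta$ do improve it, in combination with RLT1.

Three limitations remain. First, we have not located the transition between the two ranges of $s$; the natural guess is that Theorem 2.1 extends to $s=(\log n)^{o(1)}$. Second, Theorem 2.2 concerns the strength of the bound, and gives no efficient way of computing it. Third, Theorem 2.1 does not cover constraints outside (1) and (2), such as higher RLT levels or the regional triangle inequalities of Brixius [5].

## References

[1] W.P. Adams and T.A. Johnson. Improved linear programming-based lower bounds for the quadratic assignment problem. *DIMACS Series in Discrete Mathematics and Theoretical Computer Science*, 16:43–75, 1994.

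[2] K. Ahn, D. Medarametla, and A. Potechin. Graph matrices: norm bounds and applications. arXiv:1604.03423.

[3] B. Barak, S. Hopkins, J. Kelner, P.K. Kothari, A. Moitra, and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM Journal on Computing*, 48:687–735, 2019.

[4] M. Bożejko. Ultracontractivity and strong Sobolev inequality for $q$-Ornstein–Uhlenbeck semigroup $(-1<q<1)$. *Infinite Dimensional Analysis, Quantum Probability and Related Topics*, 2:203–220, 1999.

[5] N.W. Brixius. An extended doubly nonnegative bound for the quadratic assignment problem. arXiv:2612.09820, 2026.

[6] R.E. Burkard and U. Fincke. The asymptotic probabilistic behaviour of quadratic sum assignment problems. *Zeitschrift für Operations Research*, 27:73–81, 1983.

[7] J. De Cannière and U. Haagerup. Multipliers of the Fourier algebras of some simple Lie groups and their discrete subgroups. *American Journal of Mathematics*, 107:455–500, 1985.

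[8] E. de Klerk, R. Sotirov, and U. Truetsch. A new semidefinite programming relaxation for the quadratic assignment problem and its computational perspectives. Preprint, June 2013.

[9] M.E. Dyer, A.M. Frieze, and C.J.H. McDiarmid. On linear programs with random costs. *Mathematical Programming*, 35:3–16, 1986.

[10] U. Haagerup. An example of a non nuclear C\*-algebra, which has the metric approximation property. *Inventiones Mathematicae*, 50:279–293, 1979.

[11] C. Jones and L. Pesenti. Fourier analysis of iterative algorithms. arXiv:2404.07881.

[12] C.M. Le, E. Levina, and R. Vershynin. Sparse random graphs: regularization and concentration of the Laplacian. arXiv:1502.03049.

[13] Y. Li, P.M. Pardalos, K.G. Ramakrishnan, and M.G.C. Resende. Lower bounds for the quadratic assignment problem. *Annals of Operations Research*, 50:387–410, 1994.

[14] J. Peng, H. Mittelmann, and X. Li. A new relaxation framework for quadratic assignment problems based on matrix splitting. *Mathematical Programming Computation*, 2:59–77, 2010.

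[15] J. Peng, T. Zhu, H. Luo, and K.C. Toh. Semi-definite programming relaxation of quadratic assignment problems based on nonredundant matrix splitting. *Computational Optimization and Applications*, 60:171–198, 2015.

[16] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, pp. 167–241. Springer, 1986.

[17] G. Pisier. Seemingly injective von Neumann algebras. arXiv:2010.13743.

[18] J. Povh and F. Rendl. Copositive and semidefinite relaxations of the quadratic assignment problem. *Discrete Optimization*, 6:231–241, 2009.

[19] D. Voiculescu. Limit laws for random matrices and free products. *Inventiones Mathematicae*, 104:201–220, 1991.

[20] Q. Zhao, S.E. Karisch, F. Rendl, and H. Wolkowicz. Semidefinite programming relaxations for the quadratic assignment problem. *Journal of Combinatorial Optimization*, 2:71–109, 1998.
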